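# Cumulative Probability Models with Strong Predictors: Coefficient Inflation and a Root-n Threshold for Likelihood Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A cumulative probability model (CPM) fits a continuous outcome by treating every observed value as an ordinal category. Existing theory holds the regression coefficients fixed, and so does not say what the resulting intercepts cost when the predictors are strong. We show that the cost is governed by the range $\Delta$ of the linear predictor. We consider a correctly specified, uncensored CPM with a fixed number of covariates and a smooth log-concave error density, as for the probit and logit links. Suppose the covariates are bounded, random and nondegenerate, the linear predictor has a regular density, and $\Delta\le n^{1-c}$. Then likelihood inference for the coefficient vector is asymptotically valid and efficient if and only if $\Delta=o(\sqrt n)$. When $\Delta/\sqrt n\to\infty$, the length of the coefficient vector is overestimated by the factor $1+\{c_G+o_P(1)\}\Delta/n$, and coverage tends to zero. The constant $c_G$ is $1/4$ for the probit link and $9\sqrt3/\{8(\pi^2+3)\}$ for the logit link. An explicit rescaling restores efficient inference on a larger range, reaching $\Delta\le n^{2/3-c}$ when the density is bounded away from zero. The marginal likelihood of the ranks remains efficient up to $\Delta\le n^{1-c}$.

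## 1 Introduction

Linear regression presupposes that the outcome is measured on the right scale. A cumulative probability model lets the data choose the scale. It is fitted as an ordinal regression with one category for each of the $n$ observations (Liu et al., 2017). The fit has $n-1$ intercepts, and a basic question is when ordinary likelihood inference for the regression coefficients survives their presence.

Li et al. (2022) proved consistency, asymptotic normality and efficiency for an outcome censored at two prespecified bounds, with the linear predictor confined to a fixed interval. Their theorem is still the justification given for CPMs (Wu et al., 2026). It is related to likelihood theory for survival data (Murphy et al., 1997; Zeng and Lin, 2007). Tong et al. (2019) developed likelihood theory that allows the transformation to diverge in the tails. A parallel line of work uses the marginal likelihood of the ranks (Pettitt, 1982; Doksum, 1987; Hoff and Basu, 2026), whose efficiency was studied by Bickel and Ritov (1997). To our knowledge, none of this theory allows the signal to grow.

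Li et al. identified the tails as the remaining difficulty. Their simulations hint at another one. At $n=100$ both coefficients are too large in absolute value by 4–5%, with or without censoring.

In this paper we remove both the censoring and the fixed bound on the linear predictor, for a class of smooth links that includes probit and logit. For any design with nondegenerate information and covariates of at most logarithmic size, we bound the error of the usual normal and chi-squared approximations by $(1+\Delta)/\sqrt n$, up to logarithms. For regular random designs we find the leading bias. It is always an inflation, and it makes $\Delta\asymp\sqrt n$ the exact threshold for valid inference. We then give a correction, and show that the rank likelihood does not fail at this threshold. The profile and marginal likelihoods therefore differ at first order when the predictors are strong.

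Large coefficients are equivalent to small errors, the regime that Bickel and Doksum (1981) used to study the Box–Cox model. The mechanism here is that of Neyman and Scott (1948); see Sartori (2003) for stratified models. Although a CPM has no strata, its transformation can move almost independently on distant parts of the latent scale. It therefore acts like a number of free parameters proportional to $\Delta$. This bias differs from the inflation caused by many covariates (Sur and Candès, 2019) and from the bias with a fixed number of categories (Kosmidis, 2014).

## 2 Method

### 2.1 Cumulative Probability Models

Let $Z_i\in R^p$ be covariates, with $p$ fixed and no intercept. The model is
$$A(Y_i)=\beta^TZ_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $A$ is unknown and strictly increasing. The errors are i.i.d., independent of the covariates, with known distribution function $G$ and density $g=e^{-\psi}$. We use $i$ for the original labels and $k$ for the subject with the $k$th smallest outcome. The CPM log-likelihood is
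$$\sum_{k=1}^n\log\{G(\alpha_k-\beta^TZ_k)-G(\alpha_{k-1}-\beta^TZ_k)\},\qquad -\infty=\alpha_0<\dots<\alpha_n=\infty. \tag{2}$$
Let $\widehat\beta$ be the unrestricted maximizer. For a matrix $H$ of rank $p_0$, let $LR_H$ be twice the log-likelihood ratio for the true hypothesis $H\beta=H\beta_0$. We write $LR$ when $H$ is the identity.

### 2.2 Cumulative Probability Models with Strong Predictors

The true value $\beta_0$ may depend on $n$. Put
$$\mu_i=\beta_0^TZ_i,\qquad T_i=\mu_i+\epsilon_i,\qquad \theta=\|\beta_0\|,\qquad \Delta=\max_i\mu_i-\min_i\mu_i .$$
A long vector $\beta_0$ is naturally estimated to relative accuracy along its own direction, so we write $\beta=\beta_0+\Gamma\gamma$. Here
$$a=\beta_0/\theta\ \text{ if }\theta\ge1,\qquad a=0\ \text{ otherwise},\qquad \Gamma=\theta aa^T+(I_p-aa^T).$$
The covariate attached to $\gamma$ is $x_i=\Gamma Z_i=a\mu_i+z_i$, where $z_i=(I_p-aa^T)Z_i$. Let $\widehat\gamma=\Gamma^{-1}(\widehat\beta-\beta_0)$.

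We condition on the covariates. Write $g_i(t)=g(t-\mu_i)$ and $\psi_i(t)=\psi(t-\mu_i)$, and define
$$\rho=\sum_ig_i,\qquad q=\sum_i\psi_i''g_i,\qquad \mathcal Lf=-(\rho f')'+qf .$$
Thus $\rho(t)$ is the expected number of latent outcomes per unit length. Perturbing the transformation in a direction $f$ gives the score $\sum_i(f'-\psi_i'f)(T_i)$. By integration by parts each summand has mean zero, and
$$E\{(f'-\psi_i'f)(\bar f'-\psi_i'\bar f)\}=E(f'\bar f'+\psi_i''f\bar f), \tag{3}$$
with all functions evaluated at $T_i$.

Projecting out these scores leads to a Sturm–Liouville equation, as in Bickel (1986) and Klaassen (2007). Let $\mathbb H=\{f:\int\rho(f^2+f'^2)<\infty\}$, and let $h\in\mathbb H^p$ solve $\mathcal Lh=\sum_ix_i\psi_i''g_i$. Lemma 1 below shows that $h$ exists and is unique. The efficient score and information for $\gamma$ are
$$S=\sum_i\varphi_i(T_i),\qquad \varphi_i=h'-\psi_i'(h-x_i),$$
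$$\mathcal I=\operatorname{Var}S=\sum_iE\{h'h'^T+\psi_i''(h-x_i)(h-x_i)^T\}. \tag{4}$$
We call an estimator *efficient* if its $\gamma$-coordinate is $\mathcal I^{-1}S+o_P(n^{-1/2})$. Section A.7 exhibits a locally asymptotically normal submodel with information $\mathcal I$.

### 2.3 Asymptotic Results

Throughout, $c$ and $C$ are positive constants that do not depend on $n$.

**Condition 1.** $\psi$ has four continuous derivatives, $\psi''>0$, and $\psi'',\psi''',\psi''''$ are bounded.

**Condition 2.** $\max_i\|Z_i\|\le(\log n)^C$, and the eigenvalues of $\mathcal I$ are at least $cn$.

**Condition 3.** The $Z_i$ are i.i.d., $\|Z_i\|\le C$, and $1\le\theta\le n^{1-c}$. In addition:

- The variable $a^TZ$ has a density $f_a$ supported on an interval $\mathcal S$, and both $f_a(v)$ and $f_a(v)E(Z\mid a^TZ=v)$ have total variation at most $C$.
- For a fixed $\kappa\in(0,1/2]$ and all $y>0$, the set $\{v\in\mathcal S:f_a(v)\le y\}$ has measure at most $Cy^\kappa$.
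- The matrix $\Sigma=E\operatorname{Var}(Z\mid a^TZ)$ has $p-1$ eigenvalues of at least $c$.

Condition 1 covers the probit and logit links, but not the complementary log-log link. Condition 3 allows $f_a$ to jump or to vanish polynomially. One may take $\kappa=1/2$ when $f_a$ is bounded away from zero on $\mathcal S$.

To check Condition 2, sort the $\mu_i$ into bins of any fixed width. Since $\psi_i''g_i$ is bounded below on the bin containing $\mu_i$, equation (4) gives
$$\mathcal I\succeq c\sum_{\text{bins}}\ \sum_{i\in\text{bin}}(x_i-\bar x_{\text{bin}})(x_i-\bar x_{\text{bin}})^T. \tag{5}$$
For example, Condition 2 holds with probability tending to one if $\beta_0$ is fixed and the covariates are i.i.d., sub-exponential and have nonsingular covariance.

**Theorem 1.** *Under Conditions 1 and 2, there is a constant $C$ such that, for large $n$,*
$$\sup_{\mathcal C\text{ convex}}\big|P(\mathcal I^{1/2}\widehat\gamma\in\mathcal C)-P\{N(0,I_p)\in\mathcal C\}\big|+\sup_y\big|P(LR_H\le y)-P(\chi^2_{p_0}\le y)\big|\le(\log n)^C\,\frac{1+\Delta}{\sqrt n}.$$

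The main result shows that the factor $\Delta$ is real and identifies its effect. Define
$$J_1=E\psi''(\epsilon),\qquad m_G=E\{\epsilon\psi''(\epsilon)\}/J_1,\qquad J_2=1+E\{(\epsilon-m_G)^2\psi''(\epsilon)\},$$
$$c_G=\frac{J_1+E\{(\epsilon-m_G)\psi'(\epsilon)\psi''(\epsilon)\}}{4J_1^{1/2}J_2}. \tag{6}$$
The expectation in (6) is $J_1$ times the covariance of two increasing functions under the density $\psi''g/J_1$. Hence $c_G>0$.

A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|\le(\log n)^CY$ outside an event of negligible probability. Such bounds hold simultaneously for all values of any free variables.

**Theorem 2.** *Assume Conditions 1 and 3, and put $r=\theta^{1/(1+\kappa)}+\theta(\theta/n)^\kappa$. Outside an event of negligible probability, $\Delta\asymp\theta$, Condition 2 holds and $\widehat\beta$ exists. Moreover,*
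$$\widehat\gamma=\mathcal I^{-1}S+c_G\frac{\Delta}{n}\,a+O_\prec\Big(\frac rn\Big),\qquad \frac{\mathcal I}{n}=J_2aa^T+J_1\Sigma+O_\prec\Big(\frac r\theta\Big). \tag{7}$$

*(a) If $\theta=o(\sqrt n)$, then $\widehat\beta$ is efficient and $LR_H\to\chi^2_{p_0}$ in distribution.*

*(b) If $\Delta/\sqrt n\to\Delta_*\in(0,\infty)$ in probability, then, in distribution,*
$$\sqrt n\Big(\frac{\|\widehat\beta\|}{\|\beta_0\|}-1\Big)\to N\Big(c_G\Delta_*,\frac1{J_2}\Big),$$
*and $LR$ converges to a noncentral $\chi^2_p$ with noncentrality $c_G^2J_2\Delta_*^2$.*

*(c) If $\theta/\sqrt n\to\infty$, then $\|\widehat\beta\|/\|\beta_0\|=1+\{c_G+o_P(1)\}\Delta/n$, and $LR\to\infty$ in probability.*

The proofs are in the Appendix. Their main step shows that, for any design, the profile score is centered near
$$B=-\frac12\int_{\{\rho\ge1\}}K(t,t)\sum_i\varphi_i''(t)g_i(t)\,dt, \tag{8}$$
where $K$ is the Green's function of $\mathcal L$. The variance $K(t,t)$ of the fitted transformation is of order $1/\rho(t)$, while the sum has order $\rho(t)$. Each unit of latent length therefore contributes a fixed amount, however many observations it contains.

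Equation (7) suggests the corrected estimator
$$\widetilde\beta=\Big(1-c_G\frac{\widehat\Delta}{n}\Big)\widehat\beta,\qquad \widehat\Delta=\max_i\widehat\beta^TZ_i-\min_i\widehat\beta^TZ_i .$$
Alternatively, one can maximize the rank likelihood, which is the probability under (1) of the observed ordering.

**Theorem 3.** *(a) Assume Conditions 1 and 3 and $\theta\le n^{(1+2\kappa)/(2+2\kappa)-c}$. Then $\widetilde\beta$ is efficient. The CPM likelihood ratio confidence region for $H\beta$, translated by $H(\widetilde\beta-\widehat\beta)$, has asymptotically nominal coverage. If $H\beta_0=0$, the uncorrected statistic $LR_H$ converges to $\chi^2_{p_0}$.*

*(b) Assume Conditions 1 and 2 and $\Delta\le n^{1-c}$. Then the maximum rank likelihood estimator is efficient, and its likelihood ratio statistic for $H\beta=H\beta_0$ converges to $\chi^2_{p_0}$.*

## 3 Example

For the probit link, $J_1=1$, $J_2=2$ and $c_G=1/4$. The inflation $\Delta/(4n)$ is the one that fitting $\Delta/2$ extra regression parameters would cause in a normal linear model, if the residual sum of squares were divided by $n$. For the logit link, $J_1=1/3$, $J_2=(\pi^2+3)/9$ and $E(\epsilon\psi'\psi'')=1/6$. Hence $c_G=9\sqrt3/\{8(\pi^2+3)\}\approx0.151$.

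Consider a trial with a uniform $(0,1)$ baseline covariate and an independent Bernoulli$(1/2)$ treatment. Let the baseline coefficient be $\beta_1=\Delta_*\sqrt n$, and let the treatment effect $\beta_2$ be fixed. Condition 3 holds with $\kappa=1/2$. By (7) and (A.14) below, the nominal 95% likelihood ratio interval for $\beta_1$ has limiting coverage $P\{|N(c_GJ_2^{1/2}\Delta_*,1)|\le1.96\}$.

| $\Delta_*$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| probit | 0.94 | 0.89 | 0.71 | 0.19 |
| logit | 0.95 | 0.93 | 0.89 | 0.70 |

The strong baseline covariate also biases the moderate treatment effect. For the probit link,
$$\sqrt n(\widehat\beta_2-\beta_2)\to N(\beta_2\Delta_*/4,\ 4+\beta_2^2/2).$$
By Theorem 3, the test of no treatment effect remains valid, and both translated intervals have limiting coverage 0.95.

## 4 Discussion

The price of estimating the transformation is set by the length of latent scale that the data occupy. For the designs of Theorem 2, ordinary CPM inference for the coefficient vector is asymptotically correct exactly when this length is $o(\sqrt n)$. The quantity $c_GJ_2^{1/2}\widehat\Delta/\sqrt n$ estimates the bias of $\|\widehat\beta\|$ in standard error units, and it can be computed from any fitted model.

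The results assume a correct model and no ties, and the powers of $\log n$ have not been optimized. When $\Delta$ is only a few units, as in the simulations of Li et al., the bias in (7) is no larger than our remainder. We therefore make no numerical claim for that setting. We have also not analyzed the censored estimator. Since (8) accumulates throughout the interior, we expect censoring at the ends to leave the threshold unchanged. The regime $\Delta\asymp n$ and the leading bias for unbounded covariates remain open.

## 5 Appendix

The argument has four stages. We first bound the Green's function for an arbitrary design. We then rewrite the likelihood equations as an exact differential equation and bound its solution by a weighted energy estimate, in the style of Agmon (1982). Next we expand the profile score to second order. Finally we evaluate (8) under Condition 3.

Write $\ell=\log n$ and take $n$ large. Sections A.1–A.4 assume only Condition 1 and $\|Z_i\|\le\ell^C$. We work on the event $\max_i|\epsilon_i|\le\ell^2$, whose complement has negligible probability.

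### A.1 The information operator

Condition 1 implies
$$\psi''+\psi'^2\ge c_0>0,\qquad ce^{-Cx^2}\le g(x)\le Ce^{-c|x|},\qquad G(1-G)\le Cg .$$
Call a nonrandom family $f=(f_i)$ *tame* if $|f_i(t)|\le(\ell+|t-\mu_i|)^C$. Put
$$\langle f\rangle_t=\sum_if_i(t)g_i(t)/\rho(t),\qquad D(t)=\min_i|t-\mu_i|,\qquad \Lambda=3+\log(n\sup g/\rho).$$
Then $\Lambda\le C(\ell+D^2)$. Since $\langle e^{c|t-\mu|}\rangle_t\le Cn/\rho$, we have $\langle|t-\mu|^j\rangle_t\le C_j\Lambda^j$. Hence the average of a tame family is bounded by a power of $\ell+D$. Note that
$$\rho'/\rho=-\langle\psi'\rangle,\qquad \rho''/\rho=\langle\psi'^2-\psi''\rangle,\qquad q/\rho=\langle\psi''\rangle,$$
and that $D\le C\ell$ wherever $\rho\ge1$. Define $\Phi_i=a\{\psi_i'+(t-\mu_i)\psi_i''\}-z_i\psi_i''$.

**Lemma 1.** *(a) The form $\mathcal E(f)=\int(\rho f'^2+qf^2)$ is equivalent to the squared norm of $\mathbb H$. The Green's function of $\mathcal L$ is $K(t,s)=K_-(s\wedge t)K_+(s\vee t)$, where $K_\pm>0$, $\mathcal LK_\pm=0$, and $K_\pm'\prec K_\pm$ on $\{D\le\ell^2\}$. Also*
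$$K(t,s)\le C\min\Big[\frac1{\rho(t)},\ \frac1{\rho(s)},\ \frac{e^{-c|t-s|}}{\{\rho(t)\rho(s)\}^{1/2}}\Big]. \tag{A.1}$$

*(b) The families $h-x_i$ and $\varphi_i$ are tame, as are their first three derivatives.*

*(c) We have*
$$\sum_i\varphi_i'g_i=0,\qquad \sum_i\varphi_i'\psi_i'g_i=\sum_i\varphi_i''g_i,\qquad \mathcal I=\sum_iE\{(h-x_i)\Phi_i^T\}. \tag{A.2}$$

*Proof.* (a) For compactly supported $f$, put $\tilde f=\rho^{1/2}f$. Integration by parts gives
$$\mathcal E(f)=\int(\tilde f'^2+V\tilde f^2),\qquad V=\tfrac12\langle\psi''+\psi'^2\rangle-\tfrac14\langle\psi'\rangle^2\ge c_0/4 .$$
Such $f$ are dense in $\mathbb H$ and $q\le C\rho$, which proves the equivalence.

It follows that $\{\rho(t)\rho(s)\}^{1/2}K(t,s)$ is the Green's function of $-d^2/dt^2+V$. This gives the product form. Comparison with the constant potential $c_0/4$ gives the third bound in (A.1). Write $K_t=K(t,\cdot)$. Testing $\mathcal LK_t$ against $\{K_t-K(t,t)\}_+$, which vanishes at $t$, shows that $K_t\le K(t,t)$. The first two bounds follow.

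Finally, $y=\{\log(\rho^{1/2}K_\pm)\}'$ solves $y'=V-y^2$ on the whole line. It would blow up within distance one of $t$ unless $|y(t)|\le C(1+\sup_{|s-t|\le1}V(s)^{1/2})$. This bounds $K_\pm'/K_\pm$.

(b) The function $\tilde h=h-at$ satisfies $\mathcal L\tilde h=-\rho\langle\Phi\rangle$, and $\|\langle\Phi\rangle\|\le\ell^C\Lambda$. On the other hand,
$$\mathcal L(\Lambda^2)/\rho\ge(2\Lambda-2)\langle\psi'^2\rangle+(\Lambda^2-2\Lambda)\langle\psi''\rangle\ge c_0\Lambda .$$
The weak maximum principle in $\mathbb H$ gives $\|\tilde h\|\le\ell^C\Lambda^2$. Now combine
$$\tilde h''=\langle\psi'\rangle\tilde h'+\langle\psi''\rangle\tilde h+\langle\Phi\rangle \tag{A.3}$$
with the coordinatewise inequality $\sup|\tilde h'|\le2y^{-1}\sup|\tilde h|+y\sup|\tilde h''|$ on intervals of length $y$. Taking $y$ to be a large negative power of $\ell+D$ bounds $\tilde h'$ and $\tilde h''$ by powers of $\ell+D$. Differentiating (A.3) twice bounds the next two derivatives. Since $h-x_i=\tilde h+a(t-\mu_i)-z_i$, part (b) follows.

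(c) The first identity is the equation defining $h$, and the second is its derivative. By the first, $\sum_iE\{\varphi_i(\tilde h'-\psi_i'\tilde h)^T\}=0$. Hence (3) gives
$$\mathcal I=\sum_iE\{h'a^T+\psi_i''(h-x_i)(aT_i-x_i)^T\}.$$
Substituting $Eh'=E\{\psi_i'(h-x_i)\}$ gives the third identity. ∎

### A.2 Empirical estimates

Let $N(t)=\#\{i:T_i\le t\}$, $R(t)=\int_{-\infty}^t\rho$ and $M=N-R$. We also regard these as measures. For $0<u<n$, put $\tau=R^{-1}$ and $\bar\lambda=1/\tau'=\rho\circ\tau$. We have $\rho'\prec\rho$ on $\{D\le\ell^2\}$, and $\int_{D>\ell^2}|\rho'|$ is negligible. Thus
$$|\bar\lambda(u)-\bar\lambda(u')|\le\ell^{C_0}|u-u'|+1 \tag{A.4}$$
for some $C_0$.

Fix $\sigma=\ell^{-C}\le\ell^{-C_0}/10$ so small that the following holds. On every interval of length $10\sigma$ meeting $\{\rho\ge1\}$, the functions $\log\rho$ and $\log K_\pm$ vary by at most $1/10$, and $q/\rho$ varies by at most $c_0/8$.

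A *window* is an interval $(j\sigma,(j+1)\sigma]$. For a subinterval $I$ of a window meeting $\{\rho\ge1\}$, write $[I]=(|I|+1/\rho)^{1/2}$. We say $F\in\mathcal F(y)$ on the window if $F\prec y$ and the increment of $F$ over each such $I$ is $O_\prec(y[I])$.

**Lemma 2.** *For a tame family $f$, let $\nu_f(I)=\sum_if_i(T_i)1(T_i\in I)-\int_I\sum_if_ig_i$.*

*(a) For all intervals $I$ and all $t$,*
$$\nu_f(I)\prec\{1+R(I)\}^{1/2},\qquad |\nu_f|(I)\prec1+R(I),\qquad M(t)\prec\{1+\rho(t)\}^{1/2}.$$

*(b) If a possibly random $F$ belongs to $\mathcal F(y)$, then $\int_IF\,d\nu_f\prec y\rho^{1/2}[I]$.*

*(c) Let $X_W\prec1$ be indexed by $m$ windows, $1\le m\le n^C$. Suppose that, outside an event of negligible probability, each $X_W$ differs negligibly from a function of $\{\epsilon_i:\operatorname{dist}(\mu_i,W)\le3\ell^2\}$. Then $\sum X_W$ is within $O_\prec(\sqrt m)$ of a nonrandom quantity. If $EX_W^2\le n^C$, that quantity may be taken as $\sum EX_W$.*

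*Proof.* (a) Truncate at $|\epsilon_i|\le\ell^2$. Apply Bernstein's inequality and a union bound to intervals with endpoints among $\tau(0),\dots,\tau(n)$. Each cell of this grid has $|\nu_f|$-mass $O_\prec(1)$, which handles other endpoints. For the last bound, use $\operatorname{Var}N(t)\le C\rho(t)$ and (A.4).

(b) This is the dyadic argument of Young (1936), stopped at scale $1/\rho$. Let $F_j$ be the step approximation of $F$ on $2^j$ equal pieces of $I$. By (a), $\int F_0\,d\nu_f\prec y\rho^{1/2}[I]$. While $2^{-j}|I|\ge1/\rho$,
$$\int(F_{j+1}-F_j)\,d\nu_f\prec2^j\,y(2^{-j}|I|)^{1/2}(\rho2^{-j}|I|)^{1/2}=y\rho^{1/2}|I| .$$
There are $O(\ell)$ such levels. The final error is $O_\prec\{y\rho^{-1/2}(1+\rho|I|)\}$.

(c) Truncate the approximating functions at a power of $\ell$. They split into $O_\prec(1)$ classes of independent variables, and Hoeffding's inequality applies to each class. Under the moment bound, the Cauchy–Schwarz inequality shows that these replacements change the means negligibly. ∎

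### A.3 The fitted transformation

For each $\beta$, (2) has a maximizer in the intercepts, because it tends to $-\infty$ at the boundary. It is jointly concave (Pratt, 1981), so the profile log-likelihood $pl(\gamma)$ is concave. Let $\nabla pl(\gamma)$ be the $\gamma$-gradient of (2) at any maximizing intercepts. This is a supergradient of $pl$.

Fix any constant $C_1$. Until the end of Section A.4, all bounds are uniform over
$$\|\gamma\|\le\min\{1/2,\ \ell^{C_1}(\sup\rho)^{-1/2}\}. \tag{A.5}$$
Put $\omega=a^T\gamma$ and $\Psi_k(t)=(1+\omega)\psi'\{(1+\omega)(t-\mu_k)-\gamma^Tz_k\}$. By Taylor's theorem, $\Psi_k-\psi_k'-\gamma^T\Phi_k$ is $\|\gamma\|^2$ times a tame family. In integrals over $u\in(0,n)$, the index $k$ means $\lceil u\rceil$.

**Lemma 3.** *There is an increasing $C^1$ function $\alpha$ on $(0,n)$, with $(1+\omega)\alpha(k)=\alpha_k$, such that $\lambda=1/\alpha'$ satisfies*
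$$\lambda'=-\Psi_k(\alpha),\qquad \lambda(0+)=\lambda(n-)=0,\qquad (1+\omega)\nabla pl(\gamma)=\int_0^nx_k\Psi_k(\alpha)\,du. \tag{A.6}$$
*For every $k$ and $y\ge0$,*
$$\big|\{u\in(k-1,k):|\alpha(u)-T_k|+|\tau(u)-T_k|>\ell^C+y\}\big|\le Cne^{-cy}. \tag{A.7}$$

*Proof.* Let $m_k=(1+\omega)\mu_k+\gamma^Tz_k$, and let $P_k$ be the $k$th cell probability in (2). On $(k-1,k)$, define $\tilde\alpha$ by
$$G\{\tilde\alpha(u)-m_k\}=G(\alpha_{k-1}-m_k)+(u-k+1)P_k .$$
Then $\tilde\lambda=1/\tilde\alpha'=g(\tilde\alpha-m_k)/P_k$ and $\tilde\lambda'=-\psi'(\tilde\alpha-m_k)$. The likelihood equation for $\alpha_k$ says exactly that $\tilde\lambda$ is continuous at $k$. Also $\partial\log P_k/\partial m_k=\tilde\lambda(k-1)-\tilde\lambda(k)$. Taking $\alpha=\tilde\alpha/(1+\omega)$ gives (A.6).

As a function of $t=\tilde\alpha(u)$, $\tilde\lambda$ is the density of the image of Lebesgue measure under $\tilde\alpha$. Its logarithmic derivative on the $j$th cell is $-\psi'(t-m_j)$. Put $m^*=\max_{j\le k}m_j$. Since $\psi'$ increases, $\tilde\lambda(t)/g(t-m^*)$ is nonincreasing for $t\le\alpha_k$. The total mass is $n$, so on this range
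$$\tilde\lambda(t)\le ng(t-m^*)/G(t-m^*).$$
Thus $\{u<k:\tilde\alpha(u)>m^*+y\}$ has measure at most $-n\log G(y)$. Moreover $\mu_j\le T_k+\ell^2$ for $j\le k$, which bounds $m^*$ and gives the upper tail for $\alpha$.

The same inequality for the $\mu_j$ gives $R(T_k+\ell^2+y)\ge kG(y)$, and hence the upper tail for $\tau$. The lower tails follow by reflection. ∎

By (A.7), any fixed power of $|\alpha-\mu_k|+|\tau-\mu_k|$ has integral $O_\prec(1)$ over $(k-1,k)$. Near $0$ and $n$, the functions $\alpha$ and $\tau$ grow at most logarithmically, while $\lambda$ and $\bar\lambda$ vanish linearly up to logarithms. The integrations by parts over $(0,n)$ below therefore have no boundary terms.

**Lemma 4.** *There is $n_0=\ell^C$ such that, wherever $\bar\lambda\ge n_0$, we have $\alpha-\tau\prec\bar\lambda^{-1/2}$ and $\lambda-\bar\lambda\prec\bar\lambda^{1/2}$.*

*Proof.* Put $\eta=\alpha-\tau$ and $w=\lambda-\bar\lambda$. Then
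$$\eta'=-\frac{w}{\lambda\bar\lambda},\qquad w'=-\{\psi_k'(\alpha)-\psi_k'(\tau)\}-\xi, \tag{A.8}$$
where $\xi=\psi_k'(\tau)+\bar\lambda'+\Psi_k(\alpha)-\psi_k'(\alpha)$.

*Blocks and noise.* Divide $(0,n)$ into consecutive blocks $U_j$. The block starting at $u_j$ has length $\sigma\rho_j$, where $\rho_j=\max\{\bar\lambda(u_j),n_0\}$; the last may be shorter. Call a block *dense* if $\bar\lambda\ge n_0$ somewhere on it. By (A.4), $\bar\lambda\le2\rho_j$ on every block and $\bar\lambda\asymp\rho_j$ on dense blocks. On a block that is not dense, (A.7) gives $\int(\eta^2+|\eta\xi|)\prec1$.

Lemma 2(a) and (A.4) give $R(T_k)-k\prec\{1+\bar\lambda(k)\}^{1/2}$. If $n_0$ is large enough, it follows that $T_k-\tau(u)\prec\rho_j^{-1/2}$ on a dense block. Monotonicity of $\alpha$ and (A.7), applied to neighboring cells, then give $\eta\prec1$ there. If $f$ and $f'$ are tame, Lemma 2(a) also gives
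$$\int_Uf_k(\tau)\,du=\int_{\tau(U)}\sum_if_ig_i\,dt+O_\prec(\rho_j^{1/2}) \tag{A.9}$$
for intervals $U\subset U_j$. The power of $\ell$ in (A.9) does not depend on $n_0$. Taking $f=\psi'$ and using (A.5), we get $\int_U\xi\prec\rho_j^{1/2}$.

*The energy controls $\eta$.* Let
$$X=\frac{w^2}{\lambda\bar\lambda},\qquad e_j=\int_{U_j}\big[X+\{\psi_k'(\alpha)-\psi_k'(\tau)\}\eta\big],\qquad \bar e_j=\sum_{|j'-j|\le\ell^2/\sigma}e_{j'} .$$
Both terms in $e_j$ are nonnegative. We claim that on a dense block
$$\sup_{U_j}|\eta|+\int_{U_j}|\eta'|\prec(\bar e_j/\rho_j)^{1/2}. \tag{A.10}$$
The Cauchy–Schwarz inequality gives $(\int_{U_j}|\eta'|)^2\le e_j\int_{U_j}\alpha'/\bar\lambda\prec e_j/\rho_j$.

For the supremum, start at a point of $\tau(U_j)$ where $\rho\ge n_0$, and move in a direction in which the derivative of $\rho$ is nonnegative. As long as $q<c_0\rho/4$, we have $\rho''\ge c_0\rho-2q>c_0\rho/2$, so $\rho$ increases at least like a hyperbolic cosine. Since $\rho\le Cn$, within distance $C\ell$ we reach a point where $q\ge c_0\rho/4$. All blocks along the way are dense, with level at least $c\rho_j$.

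On the final block $U_{j'}$, equation (A.9) gives $\int\psi_k''(\tau)\ge c|U_{j'}|$ if $n_0$ is large enough. Boundedness of $\psi''$ and $\psi'''$ gives
$$\{\psi'(x+\eta)-\psi'(x)\}\eta\ge c\,\psi''(x)^2\min(\eta^2,|\eta|).$$
By Jensen's inequality and $\eta\prec1$, it follows that $\min_{U_{j'}}\eta^2\prec e_{j'}/\rho_j$. Adding the variations of $\eta$ along the way proves (A.10).

*Bounding the energy.* Fix $j_0$ and $0<\zeta\le\sigma/\ell^2$. Let $\varpi$ be the continuous weight with $\varpi(u_j)=\varpi_j=e^{-\zeta|j-j_0|}$ and $(\log\varpi)'=\pm\zeta/(\sigma\rho_j)$ on $U_j$. Multiplying the second equation in (A.8) by $\varpi\eta$ and integrating gives
$$\int\varpi\big[X+\{\psi_k'(\alpha)-\psi_k'(\tau)\}\eta\big]=\int w\eta\varpi'-\int\varpi\eta\xi .$$
Block $j$ contributes $O_\prec\{\varpi_j(1+\bar e_j^{1/2})\}$ to the last integral. On dense blocks this follows from (A.10) and integration by parts.

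Considering $\lambda\le2\bar\lambda$ and $\lambda>2\bar\lambda$ separately shows that $|w|\le2\bar\lambda(X^{1/2}+X)$. We have $\int_{U_j}\eta^2\prec1+\bar e_j$ on every block. The set where $|\eta|$ exceeds a large power of $\ell$ contributes negligibly, by (A.7) and $w\prec n$. So block $j$ contributes $O_\prec\{\zeta\varpi_j(1+\bar e_j)\}$ to $\int w\eta\varpi'$.

Put $e=\sum\varpi_je_j$, which is finite by the same identity. Since $\sum\varpi_j\bar e_j\prec e$, we obtain
$$e\le\ell^C\{\zeta^{-1}+(e/\zeta)^{1/2}+\zeta e\},$$
with $C$ independent of $\zeta$. Taking $\zeta$ to be a large negative power of $\ell$ gives $e\prec1$. As $j_0$ was arbitrary, every $e_j\prec1$, and (A.10) bounds $\eta$.

On a dense block, $X\prec1/\rho_j$ at some point, and so $w\prec\rho_j^{1/2}$ there. By (A.8), the oscillation of $w$ on the block is also $O_\prec(\rho_j^{1/2})$. ∎

### A.4 Expansion of the profile score

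Put $d=\int\min(1,\rho)$ and $d_1=\int\min(\rho,\rho^{-1/2})$. Then $d_1\le d$ and $c\le d\le\min(n,\Delta+C\ell)$. Lemmas 1 and 2 give $S\prec\sqrt n$, $B\prec d$ and $\mathcal I\prec n$.

**Proposition 1.** *Uniformly over (A.5),*
$$\nabla pl(\gamma)=S+B-\mathcal I\gamma+O_\prec\big(\sqrt d+d_1+\|\gamma\|\sqrt{nd}+n\|\gamma\|^2\big).$$

*Proof. Step 1: linearization.* Define
$$\delta(t)=\alpha\{N(t)\}-t,\qquad v(t)=\lambda\{N(t)\}-\rho(t).$$
Take $n_1$ to be a sufficiently large power of $\ell$, and consider windows meeting $\{\rho\ge n_1\}$. Lemmas 2(a) and 4 give $\delta\prec\rho^{-1/2}$, $v\prec\rho^{1/2}$ and $|v|\le\rho/10$. If $T_k$ lies in such a window, then $\lambda'\prec1$ on $(k-1,k)$. For $u$ in this cell it follows that
$$\alpha(u)-T_k=\delta(T_k)-(k-u)(\rho^{-1}-\rho^{-2}v)(T_k)+O_\prec(\rho^{-2}). \tag{A.11}$$
Together with (A.6), this determines the jumps of $\delta$ and $v$:
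$$d\delta=\rho^{-1}dM-\rho^{-2}v\,dN+O_\prec(\rho^{-2})\,dN,$$
$$dv=-d\nu_{\psi'}-\delta\,(d\nu_{\psi''}+q\,dt)+O_\prec(\rho^{-1}+\|\gamma\|)\,dN .$$
Lemma 2 and the bounds on $\delta$ and $v$ now show that $\delta\in\mathcal F(\rho^{-1/2})$ and $v\in\mathcal F(\rho^{1/2})$. We may therefore apply Lemma 2(b) to $\rho^{-2}v\,dM$ and $\delta\,d\nu_{\psi''}$. The result is
$$d\delta=\rho^{-1}(dM-v\,dt)+d\Xi_1,\qquad dv=-d\nu_{\psi'}-q\delta\,dt+d\Xi_2, \tag{A.12}$$
where $\Xi_1(I)\prec\rho^{-1}[I]$ and $\Xi_2(I)\prec(1+\|\gamma\|\rho)[I]$.

*Step 2: solving the linear equations.* Let $\chi$ be a fixed smooth function of $\rho/n_1$, equal to $0$ when $\rho\le n_1$ and to $1$ when $\rho\ge2n_1$. Call a window *inner* if $\rho\ge2n_1$ throughout it. For $t$ in an inner window, define
$$\delta_1(t)=\sum_i\{(\chi K_t)'-\psi_i'\chi K_t\}(T_i)=\int(\chi K_t)'\,dM-\int\chi K_t\,d\nu_{\psi'},$$
taking the left derivative of $K_t$ at $t$.

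The function $\rho K_t'$ has derivative $qK_t$, apart from a jump of $-1$ at $t$. Integrate the differential of $\chi(\rho K_t'\delta+K_tv)$ over the line and use (A.12). This gives $\delta=\delta_1+\delta_2$, where
$$\delta_2(t)=K_+(t)\,\Theta_-(-\infty,t]+K_-(t)\,\Theta_+(t,\infty),$$
$$d\Theta_\pm=\chi(\rho K_\pm'\,d\Xi_1+K_\pm\,d\Xi_2)+\chi'(\rho K_\pm'\delta\,ds+K_\pm v\,ds-K_\pm\,dM).$$
The identity extends to $t=T_i$ by right continuity.

Integration by parts within a window gives $\Theta_\pm(I)\prec K_\pm(1+\|\gamma\|\rho)[I]$. For the terms involving $\chi'$, use the fact that $\rho\prec1$ where $\chi'\ne0$. Now sum over windows. By (A.1), those farther than $\ell^2$ from $t$ contribute negligibly. Each of the other $O_\prec(1)$ windows contributes $O_\prec\{1/\rho(t)+\|\gamma\|\}$ to either term of $\delta_2(t)$. The same bounds, with $K_\pm'\prec K_\pm$, control increments within a window. Hence
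$$\delta_2\in\mathcal F(\rho^{-1}+\|\gamma\|),\qquad \delta_1\in\mathcal F(\rho^{-1/2}).$$

*Step 3: the quadratic term.* For $T_k$ in an inner window $W$, equation (A.11) gives
$$\int_{k-1}^k\varphi_k(\alpha)\,du-\varphi_k(T_k)=\Big\{\varphi_k'\Big(\delta-\frac1{2\rho}\Big)+\frac12\varphi_k''\delta^2\Big\}(T_k)+O_\prec(\rho^{-3/2}).$$
By (A.2), summation against $\varphi_k'(T_k)$ is integration against $\nu_{\varphi'}$. Apply Lemma 2(b) to $\delta_2-1/(2\rho)$. The sum of the last display over $T_k\in W$ is then $Q_W+O_\prec(\rho^{-1/2}+\|\gamma\|\rho^{1/2})$, where
$$Q_W=\sum_{T_i\in W}\big(\varphi_i'\delta_1+\tfrac12\varphi_i''\delta_1^2\big)(T_i).$$
Lemma 2(b) also gives $Q_W\prec1$.

Observations outside inner windows have $\rho(T_i)\le4n_1$. By Bernstein's inequality there are $O_\prec(1+d_1)$ of them, and by (A.7) each contributes $O_\prec(1)$. Thus
$$\int_0^n\varphi_k(\alpha)\,du=S+\sum_WQ_W+O_\prec(1+d_1+\|\gamma\|\sqrt{nd}).$$
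There are $O_\prec(d)$ inner windows. The $Q_W$ do not depend on $\gamma$, and by (A.1) and tameness they satisfy the hypotheses of Lemma 2(c). So $\sum Q_W=\sum EQ_W+O_\prec(\sqrt d)$.

The summands of $\delta_1(t)$ are independent and centered, and each has variance $O_\prec\{\rho(t)^{-2}\}$. By (3) and the defining property of $K$,
$$\operatorname{Var}\delta_1(t)=\mathcal E(\chi K_t)=K(t,t)+\int\rho\chi'^2K_t^2=K(t,t)+O_\prec\{\rho(t)^{-2}\}.$$
Given $T_i=t$, the mean of $\delta_1(t)$ is $K_t'(t-)-\psi_i'(t)K(t,t)$. Its second moment differs from $K(t,t)$ by $\rho(t)^{-2}$ times a tame function. The first two identities in (A.2) now give
$$EQ_W=\int_WK(t,t)\sum_i\big(\tfrac12\varphi_i''-\varphi_i'\psi_i'\big)g_i+O_\prec(\rho^{-1})=-\frac12\int_WK(t,t)\sum_i\varphi_i''g_i+O_\prec(\rho^{-1}).$$
The integrand in (8) is $O_\prec(1)$, and the part of $\{\rho\ge1\}$ outside inner windows has length $O_\prec(d_1)$. Therefore $\sum EQ_W=B+O_\prec(d_1)$.

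*Step 4: assembly.* By (A.6), $\int\{h'(\alpha)-\Psi_k(\alpha)h(\alpha)\}\,du=\int\{\lambda h(\alpha)\}'\,du=0$. Add this to the score in (A.6) and expand $\Psi_k$:
$$(1+\omega)\nabla pl(\gamma)=\int\varphi_k(\alpha)\,du-\int\{h(\alpha)-x_k\}\Phi_k(\alpha)^Tdu\;\gamma+O_\prec(n\|\gamma\|^2).$$
Replacing $\alpha(u)$ by $T_k$ in the second integral costs $O_\prec(\sqrt{nd})$. By Lemma 2(a) and (A.2), the resulting sum is $\mathcal I+O_\prec(\sqrt n)$. Division by $1+\omega$ stays within the stated remainder. ∎

### A.5 Proof of Theorem 1

We first record a consequence of concavity. Assume Condition 2 and put $\gamma^*=\mathcal I^{-1}(S+B)$. Suppose $d\prec d_*$, and suppose that
$$\|\nabla pl(\gamma)-\mathcal I(\gamma^*-\gamma)\|\le y\le\sqrt n+d_*\quad\text{for }\ \|\gamma\|\le\ell^{C_2}(n^{-1/2}+d_*/n). \tag{A.13}$$
Here $C_2$ is large compared with the exponents in the bounds on $S$, $B$ and $\mathcal I$. Those exponents do not depend on $C_1$.

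On the boundary of this ball, $\gamma^T\nabla pl(\gamma)<0$. So $\widehat\gamma$ exists, lies in the ball, and equals $\gamma^*+O(y/n)$. Integrating the supergradient along segments from $\widehat\gamma$ gives, throughout the ball,
$$[2\{pl(\widehat\gamma)-pl(\gamma)\}]^{1/2}=\|\mathcal I^{1/2}(\gamma-\gamma^*)\|+O(y/\sqrt n). \tag{A.14}$$
Outside the ball, the left side is at least its minimum on the boundary. Minimizing over $\{\gamma:H\Gamma\gamma=0\}$ therefore gives
$$LR_H^{1/2}=\|\Pi\,\mathcal I^{1/2}\gamma^*\|+O(y/\sqrt n), \tag{A.15}$$
where $\Pi$ projects onto the orthogonal complement of $\mathcal I^{1/2}\ker(H\Gamma)$.

In proving the theorem we may assume $d\le\sqrt n/\ell^C$ for a large $C$, since otherwise the asserted bound is trivial. As $\sup\rho\le Cn$, Proposition 1 gives (A.13) with $d_*=d$ and $y\prec d$. Hence
$$\mathcal I^{1/2}\widehat\gamma=\mathcal I^{-1/2}S+O_\prec(d/\sqrt n),\qquad LR_H^{1/2}=\|\Pi\,\mathcal I^{-1/2}S\|+O_\prec(d/\sqrt n).$$

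For a sum of independent centered vectors with total covariance $I_p$, the normal approximation error over convex sets is at most $C_p$ times the sum of third absolute moments (Bentkus, 2005). For $\mathcal I^{-1/2}S$ this is $O_\prec(n^{-1/2})$. The standard Gaussian measure of the $y$-neighborhood of the boundary of a convex set is at most $C_py$. The theorem follows. ∎

### A.6 Proof of Theorem 2

*Nondegeneracy.* Use (5) with unit bins. For a unit vector $\gamma=\omega a+\gamma_\perp$ with $\gamma_\perp\perp a$, let $v_\gamma=E\operatorname{Var}(\gamma^Tx\mid\text{bin})$. Then $v_\gamma\ge\gamma_\perp^T\Sigma\gamma_\perp\ge c\|\gamma_\perp\|^2$.

There are $O(\theta)$ bins and $\mu$ has density at most $C/\theta$, so $E\operatorname{Var}(\mu\mid\text{bin})\ge c$. This gives $v_\gamma^{1/2}\ge c|\omega|-C\|\gamma_\perp\|$. Together the two bounds give $v_\gamma\ge c$. By Bernstein's inequality in each bin, the sum in (5) differs from $n$ times its population version by $O_\prec(\sqrt{n\theta})=o(n)$. Thus Condition 2 holds.

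An end interval of $\mathcal S$ of length $y$ has probability at least $cy^{1+1/\kappa}$. Hence $\Delta=\theta|\mathcal S|+O_\prec(\theta n^{-\kappa/(1+\kappa)})$. In particular $\Delta\asymp\theta$ and $\Delta=\theta|\mathcal S|+O_\prec(r)$. Also $d\prec\theta$, and Bernstein's inequality gives $\sup\rho\prec n/\theta$.

*Local homogeneity.* Let $\mathcal T$ be the $\ell^2$-neighborhood of $\theta\mathcal S$. It contains $\{\rho\ge1\}$. Put
$$n_t=nf_a(t/\theta)/\theta,\qquad \bar z_t=E(z\mid\mu=t).$$
Let $\mathrm{tv}(t)$ be the total variation of $f_a(v)(1,\bar z_{\theta v})$ over $|\theta v-t|\le2\ell^3$, so that $\int\mathrm{tv}\prec1$. Define
$$\iota(t)=\min\{1,\ n_t^{-1/2}+\mathrm{tv}(t)/f_a(t/\theta)\},$$
with $\iota=1$ where $f_a$ vanishes.

By the level-set condition, the first term contributes at most $C\theta\int_0^1\min\{1,(\theta/ns^2)^\kappa\}\,ds\prec\theta(\theta/n)^\kappa$ to $\int_{\theta\mathcal S}\iota$. The second contributes $O_\prec(\theta y^\kappa+1/y)$ for any $y>0$. Taking $y=\theta^{-1/(1+\kappa)}$ gives
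$$\int_{\mathcal T}\iota\prec r. \tag{A.16}$$

Call $t$ *regular* if $\iota(t)\le\ell^{-C}$ for a suitably large $C$. Let $f$ be a fixed $C^1$ function such that $f$ and $f'$ grow at most polynomially. Bernstein's inequality on a fine grid gives, for regular $t$ and $|s-t|\le\ell^3$,
$$\sum_if(s-\mu_i)g_i(s)\,(1,z_i)=n_t\,(1,\bar z_t)\,Ef(\epsilon)+O_\prec\{n_t\iota(t)\}. \tag{A.17}$$
Differentiating the left side replaces $f$ by $f'-\psi'f$, which has mean zero.

Fix a regular $t$. By (A.17), the potential in Lemma 1 satisfies $V(s)=J_1+O_\prec\{\iota(t)\}$ for $|s-t|\le\ell^3$. Apply the resolvent identity to the potentials $V$ and $J_1$. Both Green's functions decay exponentially and $V$ grows at most polynomially, so
$$\rho(t)K(t,t)=\frac1{2J_1^{1/2}}+O_\prec\{\iota(t)\}.$$

Similarly, $\mathcal L(\tilde h-\bar z_t+m_Ga)\prec\rho\,\iota(t)$ on $|s-t|\le\ell^3$. Green's formula and (A.1) give $\tilde h-\bar z_t+m_Ga\prec\iota(t)$ on $|s-t|\le\ell^3/2$. The argument following (A.3) gives the same bound for its first three derivatives. Consequently, for $|s-t|\le\ell^2$,
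$$\varphi_i(s)=a\{1-(s-\mu_i-m_G)\psi_i'(s)\}+(z_i-\bar z_t)\psi_i'(s)+\iota(t)\times\text{tame}, \tag{A.18}$$
and this expansion may be differentiated twice.

*The bias and the information.* By (A.17), (A.18) and integration by parts,
$$\langle\varphi''\rangle_t=-aE\{2\psi''+(\epsilon-m_G)\psi'''\}+O_\prec(\iota)=-a\big[J_1+E\{(\epsilon-m_G)\psi'\psi''\}\big]+O_\prec(\iota).$$
So each regular $t$ contributes $c_GJ_2a+O_\prec\{\iota(t)\}$ per unit length to $B$. At other points of $\mathcal T$ the same statement holds trivially, since $1\prec\iota$. Likewise $\min(\rho,\rho^{-1/2})\prec\iota$ on $\mathcal T$. By (A.16),
$$B=c_GJ_2\Delta\,a+O_\prec(r),\qquad d_1\prec r .$$

Next apply (A.18) with $t=\mu_i$ and $s=T_i$. By (3), the variables $1-(\epsilon-m_G)\psi'(\epsilon)$ and $\psi'(\epsilon)$ are uncorrelated, with variances $J_2$ and $J_1$. Hence
$$\mathcal I=\sum_i\big[J_2aa^T+J_1(z_i-\bar z_{\mu_i})(z_i-\bar z_{\mu_i})^T+O_\prec\{\iota(\mu_i)\}\big].$$
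Since $E\iota(\mu)\prec r/\theta$ and $n^{-1/2}\le r/\theta$, Bernstein's inequality gives the second part of (7). Using $\Sigma a=0$ and $\|\mathcal I^{-1}\|\le C/n$, we obtain
$$\gamma^*=\mathcal I^{-1}S+c_G\Delta a/n+O_\prec(r/n).$$

*Conclusion.* Take $d_*=\theta$. The ball in (A.13) satisfies (A.5), and the remainder in Proposition 1 is $O_\prec(r)$ on it. Also $r\le n^{-c}(\sqrt n+\theta)$. Thus (A.13) holds with $y\prec r$, which proves the first part of (7). Equation (A.15) becomes
$$LR_H^{1/2}=\big\|\Pi\big(\mathcal I^{-1/2}S+c_G\Delta\,\mathcal I^{1/2}a/n\big)\big\|+O_\prec(r/\sqrt n). \tag{A.19}$$
Finally, $\|\widehat\beta\|/\theta=1+a^T\widehat\gamma+O(\|\widehat\gamma\|^2)$. Parts (a)–(c) follow from the conditional central limit theorem for $\mathcal I^{-1/2}S$. ∎

### A.7 Proof of Theorem 3

(a) The assumption on $\theta$ gives $r\le n^{1/2-c}$. Since $\widehat\beta^TZ_i=(1+a^T\widehat\gamma)\mu_i+\widehat\gamma^Tz_i$, we have $\widehat\Delta-\Delta\prec\theta\|\widehat\gamma\|\prec r$. As $\Gamma a=\beta_0$, equation (7) gives
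$$\widetilde\gamma:=\Gamma^{-1}(\widetilde\beta-\beta_0)=\widehat\gamma-c_G\frac{\widehat\Delta}n(a+\widehat\gamma)=\mathcal I^{-1}S+O_\prec(r/n).$$

The translated region covers $H\beta_0$ exactly when the likelihood ratio test accepts the affine space $\widehat\gamma-\widetilde\gamma+\ker(H\Gamma)$. By (A.14), the square root of that statistic is $\|\Pi\,\mathcal I^{-1/2}S\|+o_P(1)$. If $H\beta_0=0$, then $a\in\ker(H\Gamma)$, so $\Pi\,\mathcal I^{1/2}a=0$ in (A.19).

(b) We first show that $S$ is nearly a function of the ranks. For each window put
$$X_W=\sum_{T_k\in W}\Big\{\int_{k-1}^k\varphi_k(\tau)\,du-\varphi_k(T_k)\Big\}.$$
On inner windows, the computation in (A.11) shows that $\delta_0(t)=\tau\{N(t)\}-t$ satisfies $d\delta_0=\rho^{-1}dM+O_\prec(\rho^{-3/2})\,dN$. Hence $\delta_0\in\mathcal F(\rho^{-1/2})$, and $X_W=\int_W\delta_0\,d\nu_{\varphi'}+O_\prec(1)\prec1$. Every other window contains $O_\prec(1)$ observations, so $X_W\prec1$ there by (A.7).

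When all $|\epsilon_i|\le\ell^2$, the observations in $W$ and their ranks are determined by the subjects with $\operatorname{dist}(\mu_i,W)\le\ell^2$. Only $O_\prec(1+\Delta)$ windows can be occupied. Lemma 2(c) therefore gives $S=\bar S+o_P(\sqrt n)$, where $\bar S$ is $\int\varphi_k(\tau)\,du$ minus a nonrandom vector. Given the design, $\bar S$ depends only on the ranks.

The rest follows the method of Le Cam and Yang (1988), which Bickel and Ritov (1997) used for fixed coefficients. Fix $b\in R^p$ and put $\gamma=\mathcal I^{-1/2}b$ and $h^\circ=at+\tilde h\min\{1,(\ell^2+1-D)_+\}$. For large $n$, the map $t\mapsto t+\gamma^Th^\circ(t)$ is an increasing bijection. Under $\beta_0+\Gamma\gamma$, the ranks are therefore distributed as those of independent variables with densities
$$\{1+\gamma^Th^{\circ\prime}(t)\}\,g_i\big[t+\gamma^T\{h^\circ(t)-x_i\}\big].$$

Let $\mathcal R$ be the likelihood ratio of these densities against the $g_i$. Taylor expansion, tameness and (4) give
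$$\log\mathcal R=\gamma^TS-\|b\|^2/2+o_P(1).$$
The variable $\mathcal R$ has mean one and converges in law to a variable with mean one. It is therefore uniformly integrable.

The rank likelihood ratio is $E(\mathcal R\mid\text{ranks})$, and $\mathcal R$ differs by $o_P(1)$ from the rank statistic $\exp(\gamma^T\bar S-\|b\|^2/2)$. Truncate both variables at a large constant and take conditional expectations. Uniform integrability then shows that the log rank likelihood ratio is
$$b^T\mathcal I^{-1/2}S-\|b\|^2/2+o_P(1).$$

This log ratio is concave in $b$, because marginals of log-concave functions are log-concave (Prékopa, 1973). Pointwise convergence in probability of concave functions is uniform on compact sets (Pollard, 1991). We apply this fact after subtracting the linear term. By concavity, the maximizer is then $\mathcal I^{-1/2}S+o_P(1)$, and the likelihood ratio statistic is $\|\Pi\,\mathcal I^{-1/2}S\|^2+o_P(1)$. ∎
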